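\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Act}{\mathcal E}
\newcommand{\Bad}{\mathcal B}
\newcommand{\Hist}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{Coarsening rates and concentration inequalities for a stochastic grain boundary network without the mean-field assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the topological model of two-dimensional grain growth. Grains are the faces of a trivalent map on the torus, areas obey the von Neumann--Mullins law, a vanishing grain changes the side numbers of its actual neighbors, and edges switch at random. We prove that the mean grain area grows linearly in time up to logarithms: with probability at least $1-Ce^{-cm}$, the time needed to pass from $n$ grains to $m\le cn$ grains lies between $c(n/m)/\log^2(n/m)$ and $Cn/m$. This holds under moment bounds on the initial side numbers and areas, in either of two regimes. In the first, each edge switches at a positive rate proportional to the number of grains. In the second, there is on average more than one switching per removal, and a positive fraction of the initial grains are not hexagons. For independent initial areas with bounded hazard rates, we also prove that the empirical measures concentrate with the optimal exponent $n\eps^2$ on bounded time intervals. If moreover the initial maps converge locally, and the area densities depend only on the side number and are equicontinuous in $L^1$, there is a hydrodynamic limit. This limit is not determined by the initial distribution of sides and areas, so no closed kinetic equation describes it in general.
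\end{abstract}

\section{Introduction}

Polycrystalline films and soap froths coarsen because their cells, or grains, exchange area, and some of them disappear. For isotropic planar networks moving by curvature, von Neumann \cite{vN} and Mullins \cite{Mul} found that the area $a$ of a grain with $s$ sides satisfies, in suitable units,
\begin{equation}\label{vnm}
\frac{da}{dt}=s-6.
\end{equation}
Side numbers change when a grain vanishes, and when an edge collapses and reopens in the other direction. The basic empirical fact about the process is the parabolic law, which says that the mean grain area grows linearly in time.

The kinetic theories of Fradkov \cite{Fra}, Marder \cite{Mar} and Flyvbjerg \cite{Fly} describe the densities $u_k(a,t)$ of $k$-sided grains by closed systems
\begin{equation}\label{kinetic}
\partial_tu_k+(k-6)\partial_au_k=J_k[u].
\end{equation}
They rest on a mean-field assumption: the neighbors of a vanishing grain are replaced by grains sampled from the whole population. Well-posedness and self-similar solutions for Fradkov's system are studied in \cite{HHNV,HLN}. Klobusicky, Menon and Pego \cite{KMP} introduced a mean-field particle system whose formal limit has the form (\ref{kinetic}). Exponential concentration inequalities were proved for a one-species version by Klobusicky and Menon \cite{KM}. Klobusicky \cite{Klo} treated a two-species version, and bounded the probability of an error $\eps$ by $C\eps^{-2}\exp(-c\eps^5n)$. These particle systems do not record which grains are adjacent.

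In this paper we keep the network. The state is a trivalent map with an area attached to each face. Areas follow (\ref{vnm}), and topological changes are carried out on the map. Such \emph{topological models} have been simulated since the work of Fradkov, Shvindlerman and Udler \cite{FSU}; see also \cite{LD}. Their combinatorial part is the trivalent map evolution defined in \cite[Section 3]{KMP}. They retain the correlations between neighbors but discard the shapes of the edges, so our results are not statements about curvature flow itself. We are not aware of an earlier rigorous coarsening rate or hydrodynamic limit for a model of this kind.

Section \ref{sec:model} defines the process and states the results. Section \ref{sec:coarse} proves Theorem \ref{thm:coarse}, which identifies the coarsening exponent. Let $T_m$ be the time at which $m$ of the initial $n$ grains remain. Under moment bounds on the initial state, and with enough edge switching (condition (S) below),
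\begin{equation}\label{introlaw}
\Prob\left(\frac{c\,n/m}{\log^2(n/m)}\le T_m\le C\,\frac nm\right)\ge 1-Ce^{-cm},\qquad 1\le m\le cn.
\end{equation}
Since total area is conserved, this is the parabolic law up to a logarithmic factor, and it holds until only a bounded number of grains is left. In contrast with energy methods for coarsening rates \cite{KO}, which give one-sided bounds on time averages, (\ref{introlaw}) is two-sided and pointwise. The upper bound comes from showing that the network cannot stay close to a honeycomb. The lower bound excludes abnormal growth, in which a few grains collect many sides and absorb the rest. It uses an exponential supermartingale for the total side number of an arbitrary set of grains, which is valid whatever the correlations in the network.

Section \ref{sec:conc} proves Theorem \ref{thm:conc}, a concentration inequality with exponent $n\eps^2$ for independent initial areas with bounded hazard rates. The obstacle is that one removal may trigger another after an arbitrarily short time. We avoid it by observing only the topological changes, after which removals occur at bounded rates and two networks can be coupled. Section \ref{sec:scheme} proves Theorem \ref{thm:mean}, on convergence of the mean empirical measures for locally convergent initial data. As in \cite{Klo}, we compare the process with a time discretization, although ours is random and lives on the network. These theorems combine into the hydrodynamic limit, Theorem \ref{thm:main}.

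Finally, Section \ref{sec:closure} exhibits two sequences of networks with the same initial densities $u_k(\cdot,0)$ and different limits. Thus no well-posed system (\ref{kinetic}) gives the limit for all initial networks.

\section{Network model and statement of results}\label{sec:model}

\subsection{A stochastic network model}

A \emph{map} will mean a connected trivalent graph, with loops and multiple edges allowed, embedded in the oriented torus so that its faces are discs. The faces are the grains. Each vertex has three corners, and the side number $s_i$ of grain $i$ is its number of corners. By Euler's formula, a map with $N$ grains has $2N$ vertices and $3N$ edges, and
\begin{equation}\label{euler}
\sum_i(s_i-6)=0.
\end{equation}
An edge has two sides and two \emph{end corners}, namely the corners opposite its two half-edges. It is a \emph{proper side} of $i$ if exactly one of its sides belongs to $i$. A loop always separates a one-sided grain from a different grain, which \emph{surrounds} it. There are two \emph{operations} on maps.

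\emph{Removal.} If $s_i\le5$, then $N\ge2$ and $i$ has a proper side. Choose one uniformly and delete it, so that $i$ is absorbed by the grain across it. If the edge was a loop, delete also the resulting leaf and its edge. Then erase all vertices of degree two. This gives a map with one grain and two vertices fewer. When $i$ has $s_i\ge2$ distinct neighbors, it amounts to contracting $i$ to a point and inserting one of the trivalent trees of \cite[Corollary 1]{KMP}, chosen uniformly.

\emph{Switching.} An edge $e$ which is not a loop is contracted and expanded in the other direction. This changes $s_i$ by
\begin{equation}\label{delta}
\Delta_e(i)=\#\{\text{end corners of $e$ in $i$}\}-\#\{\text{sides of $e$ in $i$}\}.
\end{equation}
We call $e$ \emph{active} if it is not a loop and $\Delta_e\not\equiv0$. The set of active edges is $\Act$, and only these are switched.

An operation \emph{affects} a grain if it removes it or changes its side number.

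The process starts from a map with $n$ grains and areas $a_i>0$. Between operations, areas follow (\ref{vnm}). A grain with zero area and at most five sides is removed at once, with ties broken by a fixed ordering. Switchings follow one of two rules.
\begin{itemize}
\item[(P)] Each active edge switches at rate $\alpha N(t)/n$, where $\alpha\ge0$ and $N(t)$ is the number of grains.
\item[(R)] Each removal is followed immediately by an independent number $\xi\in\{\lfloor b\rfloor,\lceil b\rceil\}$ of switchings, where $\E\xi=b\ge0$. Each takes place at a uniformly chosen active edge, if there is one.
\end{itemize}
Rule (P) is modeled on the population-dependent rule of \cite{KMP}, and rule (R) is the network form of Fradkov's assumption \cite{Fra}. Under (R), a removal and its switchings form a \emph{round}. The process is a piecewise deterministic Markov process in the sense of \cite{Dav}. By (\ref{euler}) the total area $A$ is constant, so the mean area is $A/N(t)$. We write $T_m\in[0,\infty]$ for the time of the removal which leaves $m$ grains.

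\subsection{Main results: coarsening rates and concentration inequalities}

Our first theorem concerns deterministic initial states which satisfy, for some $\Lambda\ge1$,
\begin{equation}\label{H}
\frac1n\sum_ie^{s_i/\Lambda}\le\Lambda,\qquad \frac1n\sum_ia_i^2\le\Lambda,\qquad \frac1n\sum_ia_i\ge\frac1\Lambda .
\end{equation}
A network without switching can freeze into a honeycomb. For upper bounds on $T_m$ we therefore assume the following.
\begin{itemize}
\item[(S)] Either (P) holds with $\alpha>0$, or (R) holds with $b>1$ and at least $n/\Lambda$ of the initial grains are not hexagons.
\end{itemize}

\begin{theorem}\label{thm:coarse}
Assume (\ref{H}). There are $c,C>0$, depending only on $\Lambda$ and on $\alpha$ or $b$, such that for $1\le m\le n/(4\Lambda^3)$ the following hold with probability at least $1-Ce^{-cm}$.

(a) If (S) holds, then $T_l\le Cn/l$ for all $m\le l<n$.

(b) Under either rule, with any $\alpha\ge0$ or $b\ge0$,
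\[
T_m\ge t_m:=\frac{c\,n/m}{\log^2(n/m)}\qquad\text{and}\qquad\int_{t_m}^{T_m}N(t)\,dt\ge cn .
\]
If there is no switching, $\log^2$ may be replaced by $\log$.
\end{theorem}

Without switching, (a) is false and the logarithm in (b) is sharp (Remark \ref{rem:sharp}). We do not know whether the logarithms can be removed under (S), or whether (a) holds for $0<b\le1$.

For the hydrodynamic limit, define the empirical measures and the distance
\[
\mu^n_k(t)=\frac1n\sum_{i:\,s_i(t)=k}\delta_{a_i(t)},\qquad d(\mu,\mu')=\sup_{k\ge1}\,\sup_{x\ge0}\,\bigl|\mu_k([0,x])-\mu_k'([0,x])\bigr| .
\]
Let $\mathcal P_h$ be the set of laws on $[0,\infty)$ with a right-continuous density $f$ satisfying the hazard bound $f(x)\le h\int_x^\infty f$. Exponential and lognormal laws are examples, for suitable $h$.

\begin{theorem}\label{thm:conc}
Start from any map with $n$ grains and independent areas whose laws lie in $\mathcal P_h$. Under either rule, for every $T>0$ there are $c,C>0$, depending only on $T$, $h$ and $\alpha$ or $b$, such that for $0<\eps\le1$,
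\[
\Prob\Bigl(\sup_{t\le T}d\bigl(\mu^n(t),\E\mu^n(t)\bigr)\ge\eps\Bigr)\le\frac C{\eps^4}\exp(-c\eps^2n).
\]
\end{theorem}

Binomial fluctuations at $t=0$ show that the order $\eps^2n$ cannot be improved.

The \emph{$r$-neighborhood} of a vertex is the isomorphism type of the rooted ball of radius $r$, together with its cyclic orders, the partition of its corners into grains, and the side numbers of these grains. A sequence of maps \emph{converges locally} if, for every $r$, the law of the $r$-neighborhood of a uniform vertex converges to a probability law. This is Benjamini--Schramm convergence \cite{BS} with tight side numbers; see \cite{Sch} for its use in grain growth. The $L\times L$ covers of a fixed map converge locally as $L\to\infty$. We make the following assumption along a sequence $n\to\infty$.
\begin{itemize}
\item[(I)] The initial maps converge locally. The initial areas are independent, and the area of a $k$-sided grain has a law $\nu_k\in\mathcal P_h$. The densities $f_k$, extended by zero, satisfy
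\[
\omega(\delta):=\sup_k\sup_{|y|\le\delta}\int_\R|f_k(x+y)-f_k(x)|\,dx\to0\quad\text{as }\delta\to0 .
\]
\end{itemize}
The last condition is automatic if there are only finitely many different laws $\nu_k$.

\begin{theorem}\label{thm:mean}
Assume (I). Under either rule there are measures $\mu(t)=(\mu_k(t))_{k\ge1}$, with densities at most $h$, such that $\sup_{t\le T}d(\E\mu^n(t),\mu(t))\to0$ for all $T$. They depend only on the local limit of the maps, the laws $\nu_k$ and the switching rule.
\end{theorem}

These three theorems give the hydrodynamic limit and its long-time behavior.

\begin{theorem}\label{thm:main}
Assume (I).

(a) Under either rule, for every $T$ there is $c>0$ such that for $0<\eps\le1$ and $n\ge n(\eps,T)$,
\[
\Prob\Bigl(\sup_{t\le T}d(\mu^n(t),\mu(t))\ge\eps\Bigr)\le\exp(-c\eps^2n).
\]

(b) Suppose also that (S) holds, and that initially $\sum_ie^{s_i/\Lambda}\le\Lambda n$ and $\sum_i\E a_i^2\le\Lambda n$. Then the limiting number of grains $\rho(t)=\sum_k\mu_k(t,[0,\infty))$ satisfies, for some $c,C>0$ and all $t\ge3$,
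\[
\frac{c}{t\log^2t}\le\rho(t)\le\frac Ct,\qquad\int_0^t\rho(u)\,du\ge\frac{c\log t}{\log\log t}.
\]
\end{theorem}

\begin{proof}
Part (a) follows from Theorems \ref{thm:conc} and \ref{thm:mean}, since the prefactor is absorbed for large $n$.

At most $6n/K$ grains have more than $K$ sides, so (a) gives $N(t)/n\to\rho(t)$ in probability. Each initial area exceeds $1/(2h)$ with probability at least $1/2$. Together with Markov's inequality for $\sum a_i^2$, this shows that (\ref{H}) holds, for a larger $\Lambda$ and large $n$, with probability at least $1/2$. Apply Theorem \ref{thm:coarse} with $m=\lfloor n/x\rfloor$ and let $n\to\infty$. Since $\rho$ is deterministic, we obtain for all large $x$
\[
\rho(Cx)\le\frac1x\le\rho\Bigl(\frac{cx}{\log^2x}\Bigr),\qquad\int_{cx/\log^2x}^{Cx}\rho\ge c .
\]
The pointwise bounds follow because $\rho$ is nonincreasing and at most $1$. For large $t$, the interval $[0,t]$ contains at least $c\log t/\log\log t$ disjoint intervals of the above form, which gives the integral bound.
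\end{proof}

The Borel--Cantelli lemma now yields a strong law.

\begin{cor}
Under (I), for any joint realization of the processes and every $T$, we have $\sup_{t\le T}d(\mu^n(t),\mu(t))\to0$ almost surely.
\end{cor}

\begin{theorem}\label{thm:closure}
Fix either rule, with any $\alpha\ge0$ or $b\ge0$. There are two sequences satisfying (I), with standard exponential areas, whose limits satisfy $\mu(0)=\mu'(0)$ and $\mu(t)\ne\mu'(t)$ for all small $t>0$.
\end{theorem}

We will use a standard form of Bernstein's inequality. Let $M$ be a compensated sum of jumps of size at most $K$, which occur at total rate at most $R$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\lambda M_t-\lambda^2K^2Rt)$ is a supermartingale when $|\lambda|K\le1$. Hence
\begin{equation}\label{bern}
\Prob(|M_t|\ge x)\le2\exp\Bigl(-\min\Bigl\{\frac{x^2}{4K^2Rt},\frac x{2K}\Bigr\}\Bigr).
\end{equation}
Below, $c$ and $C$ may change from line to line, and have the dependence allowed in the theorem being proved.

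\section{Coarsening estimates}\label{sec:coarse}

In this section we prove Theorem \ref{thm:coarse}. We begin with three facts about a single operation, which hold for every map.

\subsection{Effect of a single operation}

For a set $S$ of grains let $\Sigma_S=\sum_{i\in S}s_i$, where a removed grain has no sides, and let $\Delta_e(S)=\sum_{i\in S}\Delta_e(i)$.

\begin{lemma}\label{lem:removal}
A removal affects at most four grains and changes each side number by at most six. No grain gains a side unless the removed grain is a pentagon, in which case at most one side is gained in all. For every $S$ and $0\le\lambda\le1/9$, the change $\Delta$ of $\Sigma_S$ satisfies $\E e^{\lambda\Delta}\le1$, the average being over the choice of proper side.
\end{lemma}

\begin{proof}
Let $i$ be absorbed by $j$ across $e$. Six corners disappear, and the remaining corners of $i$ pass to $j$. At least four of the six belong to $i$ or $j$, and at least five do if $e$ is a loop. So only $j$ can gain, and it gains at most $s_i-4$ sides. A gain requires that $s_i=5$, that $e$ is not a loop, and that $i$ has exactly one corner at each endpoint of $e$. This proves the first two statements, and $\Delta\le0$ unless $s_i=5$ and $i\notin S$.

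Suppose that the pentagon $i$ has two corners at some vertex. The edge between them has $i$ on both sides, so its two distinct endpoints carry at least four corners of $i$. At most one vertex then carries exactly one corner of $i$, and again $\Delta\le0$.

Otherwise $i$ has five proper sides, indexed cyclically by $l$. Let $\chi_l$ indicate that the grain across side $l$ lies in $S$, and let $\bar\chi$ be the average of the $\chi_l$. Deleting side $l$ gives $\Delta=\chi_l-\chi_{l-1}-\chi_{l+1}$. Thus $\E\Delta=-\bar\chi$ and $\E\Delta^2\le9\bar\chi$, so $\E e^{\lambda\Delta}\le1-\lambda\bar\chi+9\lambda^2\bar\chi\le1$.
\end{proof}

\begin{lemma}\label{lem:switch}
If $N\ge2$, then $|\Act|\ge N/4$. For every $S$ and $0\le\lambda\le1/2$,
\begin{equation}\label{switchsum}
\sum_{e\in\Act}|\Delta_e(S)|\le2\Sigma_S,\qquad\sum_{e\in\Act}\bigl(e^{\lambda\Delta_e(S)}-1\bigr)\le\lambda|S|+4\lambda^2\Sigma_S .
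\end{equation}
\end{lemma}

\begin{proof}
Define $\Delta_e$ by (\ref{delta}) for loops as well. Each of the two terms in (\ref{delta}) sums to $s_i$ over all edges. Hence $\sum_e\Delta_e(S)=0$ and $\sum_e|\Delta_e(S)|\le2\Sigma_S$. For a loop, $\Delta_e$ is $-1$ at the one-sided grain and $+1$ at the surrounding grain. Omitting loops, we get $\sum_{e\in\Act}\Delta_e(S)\le|S|$. Since $|\Delta_e(S)|\le2$, the inequality $e^x\le1+x+x^2$ gives (\ref{switchsum}).

A switching affects at most four grains, so it remains to find for each grain $i$ an edge, not a loop, with $\Delta_e(i)\ne0$. If $i$ borders a loop, then the loops make a nonzero contribution to $\sum_e\Delta_e(i)=0$, and we are done. Otherwise $\Delta_e(i)=0$ for all loops. Take a proper side $e$ of $i$. If $\Delta_e(i)=0$, then one end corner of $e$ is not in $i$, and $i$ has exactly one corner at that vertex. The edge $e'$ opposite this corner has no side in $i$, so $\Delta_{e'}(i)>0$.
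\end{proof}

We measure the distance from a honeycomb by
\[
W=\sum_i\min\{2,(6-s_i)_+\}.
\]
The number of grains with at most five sides lies between $W/2$ and $W$. By (\ref{euler}), at most $6W$ grains are not hexagons. We write $\Delta_eW$ for the change of $W$ when $e$ switches.

\begin{lemma}\label{lem:W}
A removal lowers $W$ by at most $2$, and $\sum_{e\in\Act}\Delta_eW\ge2|\Act|-504W$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:removal}, since a pentagon contributes only $1$ to $W$.

Call a grain \emph{plain} if it is a hexagon which surrounds no one-sided grain. By (\ref{euler}) the non-hexagons have at most $36W$ corners in total, and at most $W$ hexagons are not plain. So for all but $126W$ edges, every corner at either endpoint belongs to a plain grain. Every switching has $\Delta_eW\ge-2$. It therefore suffices to show that $\Delta_eW=2$ for an active edge $e=xy$ with only plain grains at its endpoints. This is clear if no grain contains both a side and an end corner of $e$, because the switching then creates two pentagons or one quadrilateral.

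Suppose instead that a plain grain $i$ contains a side of $e$ and the end corner at $x$. Then one of the other edges at $x$, say $e'$, has $i$ on both sides. Let $e''$ be the third edge at $x$. The boundary walk of $i$ has length six and traverses $e'$ once in each direction. The rest of it consists of two nonempty closed walks, one based at each endpoint of $e'$. Neither is a loop, so both have length two. The one based at $x$ consists of $e$ and $e''$. Thus $e''$ also joins $x$ to $y$, and the walk passes through the corner between $e$ and $e''$ at $y$.

Let $j$ own the corner between $e$ and $e''$ at $x$. Then $j$ lies on the other side of both edges, so it owns the end corner of $e$ at $y$. The sides of $e$ and its end corners are both $\{i,j\}$. Hence $e$ is not active, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coarse}(a)}

By (\ref{H}), $A\le\Lambda n$. Given $\eps\in(0,1/2)$ and $K>0$, let $N_0=n$ and $N_{j+1}=N_j-\lceil\eps N_j\rceil$. Stage $j$ is the passage from $N_j$ to $N_{j+1}$ grains, and it is \emph{fast} if it takes time at most $Kn/N_j$. If all stages with $N_j>m$ are fast, then for $l\ge m$,
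\[
T_l\le\sum_{j:N_j>l}\frac{Kn}{N_j}\le\frac{Kn}{\eps l}.
\]
Part (a) therefore follows from the next lemma.

\begin{lemma}\label{lem:fast}
Under (S) there are $\eps$ and $K$ such that, with probability at least $1-Ce^{-cm}$, all stages with $N_j>m$ are fast.
\end{lemma}

\begin{proof}
\emph{Rule (P).} It suffices to show that a stage starting from any state with $N\ge2$ grains and $A\le\Lambda n$ is fast with probability at least $1-Ce^{-cN}$. Measure time and area in units of $n/N$. The total area is then at most $\Lambda N$. Before the stage ends, fewer than $\eps N$ removals have occurred, $|\Act|\ge N/8$, and each active edge switches at a rate in $[\alpha/2,\alpha]$.

Let $\eta=1/4032$. While $W\le\eta N$, Lemma \ref{lem:W} shows that switchings increase $W$ at mean rate at least $\alpha N/16$. Suppose that up to time $16/\alpha$ the stage has not ended and $W\le\eta N$. Then $\eta N\ge N-2\eps N+M_{16/\alpha}$, where $M$ is the compensated sum of the changes of $W$ by switchings. For $\eps\le1/8$ this has probability at most $2e^{-cN}$, by (\ref{bern}).

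We may thus restart the clock at the first time when $W>\eta N$. Put $x=4\Lambda/\eta$. At least $\eta N/2$ grains have at most five sides, and at least $\eta N/4$ of these have area less than $x$. Let $U_t$ count those among them which have not been affected by time $t$. They shrink at speed at least one, so $U_x=0$. By (\ref{switchsum}), each of them can be affected by at most ten different switchings. So switchings lower $U$ at mean rate at most $10\alpha U$, while a removal lowers it by at most four. If the stage has not ended by time $x$, then
\[
0=e^{10\alpha x}U_x\ge\frac{\eta N}4-4e^{10\alpha x}\eps N+M'_x ,
\]
where $M'$ is a compensated sum of jumps of size at most $4e^{10\alpha x}$. With $\eps=\eta e^{-10\alpha x}/32$, this has probability at most $2e^{-cN}$ by (\ref{bern}). We take $K=16/\alpha+x$.

\emph{Rule (R).} Let $W_j$ be the value of $W$ after $j$ rounds. Round $j+1$ takes place exactly when $W_j>0$. Put $V_j=W_j-\eta(n-j)$, where now $\eta\le1/(6\Lambda)$, so that $V_0\ge0$. The increments of $V$ are bounded. If $V_j<0$, $W_j>0$ and $n-j\ge N_*$, then Lemmas \ref{lem:switch} and \ref{lem:W} show that the next increment has conditional mean at least
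\[
-2+b\bigl(2-C(\eta+1/N_*)\bigr)\ge b-1>0 ,
\]
once $\eta$ is small and $N_*$ is large. Hence there are $\gamma>0$ and $\kappa<1$ such that the numbers $v_j=\E[e^{-\gamma V_j};\text{ $j$ rounds occur}]$ satisfy $v_{j+1}\le\kappa v_j+C$ for $n-j\ge N_*$. So these numbers are bounded.

We may assume $m\ge N_*$, by enlarging $C$. By Markov's inequality and a sum over $j$, with probability at least $1-Ce^{-cm}$ we have $W\ge\eta N/2$ initially and after every round which leaves $N\ge m$ grains. In such a state, at least $\eta N/8$ grains have at most five sides and area less than $8\Lambda n/(\eta N)$. Each of them is affected within time $8\Lambda n/(\eta N)$, and a round affects at most $4(1+\lceil b\rceil)$ grains. We take $K=8\Lambda/\eta$ and $\eps=\eta/(32(1+\lceil b\rceil))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coarse}(b)}

Let $B_t$ be the cumulative switching intensity per active edge. Under (P), $B_t=\int_0^t\alpha N(u)/n\,du$. Under (R), $B_0=0$ and $B$ increases at each switching by $1/|\Act|$, evaluated just before that switching. Set
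\[
\lambda_t=\frac1{9+4B_t}.
\]

\begin{lemma}\label{lem:super}
For every set $S$ of $m$ initial grains, $Y_t=\lambda_t^m\exp(\lambda_t\Sigma_S(t))$ is a supermartingale.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:removal}, a removal does not increase $Y$ in mean. Under (P), let $\beta=\dot B$, so that $\dot\lambda=-4\beta\lambda^2$. By (\ref{switchsum}), the remaining drift of $Y$ is at most
\[
Y\bigl(-4\beta\lambda m-4\beta\lambda^2\Sigma_S+\beta\lambda m+4\beta\lambda^2\Sigma_S\bigr)\le0 .
\]
Under (R), consider one switching and let $p=1/|\Act|$. It changes $\lambda$ to $\lambda'$, where $\lambda-\lambda'=4p\lambda\lambda'$. By (\ref{switchsum}), the mean factor by which $Y$ is multiplied is at most
\[
(1-4p\lambda')^m\exp\bigl(-4p\lambda\lambda'\Sigma_S+p\lambda'm+4p\lambda'^2\Sigma_S\bigr)\le1 .\qedhere
\]
\end{proof}

Let $L=\log(n/m)\ge1$. We first claim that $B_t\le CL$ for $t<T_m$, with probability at least $1-Ce^{-cm}$. Under (R) this always holds, since $B_t\le\sum_{m<N<n}4\lceil b\rceil/N$. Under (P) with $\alpha>0$ it follows from part (a) and the identity $\int_0^{T_m}N\,dt=mT_m+\sum_{l=m}^{n-1}T_l$. Without switching, $B=0$.

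There are at most $e^{m(L+1)}$ sets $S$ of size $m$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-m}$ all of them satisfy, for all $t$,
\[
\lambda_t\Sigma_S(t)\le\lambda_0\Sigma_S(0)+m\log(\lambda_0/\lambda_t)+m(L+2).
\]
Jensen's inequality and (\ref{H}) give $\Sigma_S(0)\le\Lambda m\log(\Lambda n/m)$. Therefore, with probability at least $1-Ce^{-cm}$,
\begin{equation}\label{allsets}
\Sigma_S(t)\le CmL^2\qquad\text{for all $|S|=m$ and $t<T_m$}.
\end{equation}
Without switching, the bound is $CmL$.

If $T_m=\infty$ there is nothing to prove. Otherwise let $S$ consist of the $m$ grains left at $T_m$, which at that time own the whole area $A$. Initially they own at most $\sqrt{m\Lambda n}\le n/(2\Lambda)\le A/2$. By (\ref{vnm}) and (\ref{allsets}), they own at most $A/2+CmL^2t$ at time $t\le T_m$. If the constant in $t_m$ is small, this is at most $3A/4$ for $t\le t_m$. Hence $T_m>t_m$. The area of $S$ grows at rate at most $\Sigma_S\le6N$, so $\int_{t_m}^{T_m}N\,dt\ge A/24$. This completes the proof of Theorem \ref{thm:coarse}.\qed

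\begin{remark}\label{rem:sharp}
Take a honeycomb with $m$ grains and three distinct grains at every vertex. Let $n/m$ be large and $\ell=\lceil\log(n/m)\rceil$. Insert $\ell$ two-sided grains along each edge. Enlarge each of them to a bead by repeatedly replacing a vertex by a triangle, always at a vertex of the bead whose three grains are youngest. Stop when there are $n$ grains, spread evenly over the beads, and give all grains area one. The original grains have $O(\ell)$ sides and the others at most six, so (\ref{H}) holds with an absolute constant $\Lambda$.

Without switching, the original vertices are never deleted, the original grains survive, and the beads stay separate. A bead with $k\ge1$ grains has $2k$ vertices, and at least two of their corners belong to original grains. Its area thus decreases at rate at least two. Hence $T_m\le C(n/m)/\log(n/m)$ and $T_{m-1}=\infty$.
\end{remark}

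\section{Comparison of two networks}\label{sec:conc}

We now prove Theorem \ref{thm:conc}. The main step shows that a local change of the network has a bounded effect on the expectation of any sum of bounded terms over grains.

\subsection{Removal rates}

A \emph{prepared network} $X$ is a map with at most $n$ grains and a law $\theta_i\in\mathcal P_h$ for each grain. To start the process from $X$ means to draw the areas independently from these laws. For $z\ge\max\{y,0\}$, let $\theta^{y,z}$ be the law of $a-y$ given $a>z$, where $a$ has law $\theta$. If $\theta\in\mathcal P_h$, then $\theta((z,\infty))\ge e^{-hz}$ and $\theta^{y,z}\in\mathcal P_h$.

Let $\Hist_t$ be generated by the operations up to time $t$, with their times. The quantities
\[
y_i(t)=\int_0^t(6-s_i(u))\,du,\qquad z_i(t)=\max_{u\le t}y_i(u)
\]
are $\Hist_t$-measurable.

\begin{lemma}\label{lem:hidden}
Given $\Hist_t$, the areas of the surviving grains are independent, with laws $\theta_i(t)=\theta_i^{y_i(t),z_i(t)}$. The current map and these laws form a Markov process $X_t$ of prepared networks. In the filtration $\Hist_t$, grain $i$ is removed at a rate which is determined by $s_i(t)$ and $\theta_i(t)$ and is at most $5h$.
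\end{lemma}

\begin{proof}
Grain $i$ survives to time $t$ exactly when $a_i(0)>z_i(t)$, up to a null event. Until its removal, $a_i(0)$ has no influence on the operations. So the likelihood of a list of operations depends on the initial areas of the survivors only through the factor $\prod_i\mathbf 1\{a_i(0)>z_i(t)\}$. This gives the conditional laws, and with them the Markov property. The removal rate is $(6-s_i)_+$ times the density of $\theta_i(t)$ at zero.
\end{proof}

In particular, $X_t$ jumps at total rate at most $Cn$, and each jump consists of a bounded number of operations.

\subsection{A stability estimate}

Give names to all vertices, half-edges and grains, and let operations preserve the surviving names by a fixed local convention. The \emph{record} of a vertex lists the partners of its three half-edges and the grains at its three corners. The \emph{site} of an operation is the endpoint with the smaller name of the edge which is deleted or switched. Its \emph{patch} is the set of at most ten vertices within distance two of the site.

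A grain with at most five sides lies within distance two of each of its vertices. Hence an operation reads and changes only the records in its patch. These records also determine whether the operation is allowed and, for a removal, the number of proper sides of the grain. Every affected grain has a corner in the patch.

Two prepared networks \emph{agree outside} a set $\Bad$ of vertices and grains if the following hold.
\begin{itemize}
\item[(i)] A vertex not in $\Bad$ is absent from both, or has the same record in both.
\item[(ii)] A grain not in $\Bad$ is absent from both, or is present in both with the same law. In neither network does it have a corner at a vertex of $\Bad$.
\end{itemize}
We do not ask that all vertices of a grain in $\Bad$ lie in $\Bad$. This is why no bound on side numbers is needed. Fix a measurable function $\varphi$ with $|\varphi|\le1$, and let
\[
\Phi_t=\sum_i\varphi(s_i(t),a_i(t)),\qquad\Psi_t(X)=\E_X\Phi_t ,
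\]
where the sum is over surviving grains.

\begin{lemma}\label{lem:stab}
Let $t\le T$.

(a) If $X$ and $X'$ agree outside $\Bad$, then $|\Psi_t(X)-\Psi_t(X')|\le C|\Bad|$.

(b) If $X$ and $X'$ have the same map, then $|\Psi_t(X)-\Psi_t(X')|\le C\sum_i\|\theta_i-\theta_i'\|_{TV}$.
\end{lemma}

\begin{proof}
We use a version of the basic coupling of interacting particle systems \cite{Lig}, and maintain an increasing set $\Bad_t$ outside which $X_t$ and $X_t'$ agree. Call an operation \emph{shared} if its patch avoids $\Bad_t$ and, for a removal, the removed grain is not in $\Bad_t$. A shared operation is available in both copies, and performing it in both preserves (i) and (ii). A shared removal has the same rate in both copies. We perform each shared removal, and under (P) each shared switching, simultaneously at the smaller of its two rates. All other jumps occur in one copy at a time.

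When an operation occurs in one copy only, we add to $\Bad_t$ its patch and all grains having a corner there just before the operation. This adds at most $40$ elements and preserves (i) and (ii).

In each copy, a vertex lies in the patches of boundedly many possible operations, and each grain is removed at rate at most $5h$. So the jumps which begin with an unshared operation have total rate at most $C|\Bad_t|$. Under (P), the two rates of a shared switching differ by at most $\alpha|\Bad_t|/n$, which contributes a further total rate of at most $3\alpha|\Bad_t|$.

Under (R), after a simultaneous removal we use the same $\xi$ in both copies. We couple each pair of uniform choices so that they give the same shared switching with maximal probability. Each copy has at most $C|\Bad_t|$ unshared active edges. By Lemma \ref{lem:switch}, the coupling fails with probability at most $C|\Bad_t|/N$, where $N$ is the larger of the two populations. After a failure, we treat the rest of the round as operations in one copy only. Removals occur at rate at most $CN$, so failures occur at rate at most $C|\Bad_t|$.

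Thus $|\Bad_t|$ has bounded jumps, at rate at most $C|\Bad_t|$, and Gronwall's inequality gives $\E|\Bad_t|\le C|\Bad|$. A grain outside $\Bad_t$ has the same side number and the same law in both copies. Hence $|\Psi_t(X)-\Psi_t(X')|\le2\E|\Bad_t|$, which proves (a).

For (b), it suffices to change the law of a single grain $i$. Write $\Psi_t(X)=\int g\,d\theta_i$, where $g(a)$ is the mean of $\Phi_t$ when $i$ has initial area $a$. Run the same coupling for two fixed values $a,a'>0$, with $\Bad=\{i\}$. Lemma \ref{lem:hidden} still applies to all other grains. The removal of $i$ no longer has a rate, but it occurs at most once in each copy. So $\E|\Bad_t|\le C+C\int_0^t\E|\Bad_u|\,du$, and $|g(a)-g(a')|\le C$. This gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:conc}}

Fix $t\le T$. The process $M_u=\E[\Phi_t\mid\Hist_u]=\Psi_{t-u}(X_u)$ is a bounded martingale in the filtration of a jump process with bounded rates. Hence $M-M_0$ is the compensated sum of its jumps \cite{Jac}. The states just before and after a jump agree outside a set of bounded size, so the jumps of $M$ are bounded by Lemma \ref{lem:stab}(a). We apply (\ref{bern}) to $M_t-M_0$. Given $\Hist_t$, the difference $\Phi_t-M_t$ is a centered sum of at most $n$ bounded independent variables, to which we apply Hoeffding's inequality \cite{Hoe}. Together these give
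\begin{equation}\label{onefunction}
\Prob(|\Phi_t-\E\Phi_t|\ge\eps n)\le4e^{-c\eps^2n},\qquad0<\eps\le1 .
\end{equation}

The measure $\mu^n_k(t)$ has mass at most $6/k$, so we need only consider $k\le6/\eps$. By Lemma \ref{lem:hidden}, $\E\mu^n_k(t)$ has density at most $h$. Divide $[0,\infty)$ into at most $C/\eps$ intervals to which it gives mass at most $\eps$. Apply (\ref{onefunction}) to $\varphi=\mathbf 1\{s=k,\ a\le x\}$ at each endpoint $x$, including $x=\infty$. By monotonicity,
\begin{equation}\label{onetime}
\Prob\bigl(d(\mu^n(t),\E\mu^n(t))>2\eps\bigr)\le C\eps^{-2}e^{-c\eps^2n}.
\end{equation}

Let $J$ be the number of operations in $[t,t+\eps^2]$. During this interval, an unaffected grain with $k\le6/\eps$ sides changes its area by at most $6\eps$. So for $t\le u\le t+\eps^2$,
\begin{equation}\label{timestep}
|\mu^n_k(u,[0,x])-\mu^n_k(t,[0,x])|\le\mu^n_k(t,[x-6\eps,x+6\eps])+4J/n .
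\end{equation}
Taking expectations gives
\begin{equation}\label{equi}
d(\E\mu^n(u),\E\mu^n(t))\le C\eps .
\end{equation}
By (\ref{bern}), $J\le C\eps n$ except with probability $2e^{-c\eps n}$. Outside this event and the one in (\ref{onetime}), the right side of (\ref{timestep}) is at most $C\eps$. A union bound over the times $t\in\eps^2\mathbb Z\cap[0,T]$ and a rescaling of $\eps$ finish the proof.\qed

\section{Comparison of the network and a discretization scheme}\label{sec:scheme}

To prove Theorem \ref{thm:mean} we must compare networks of different sizes. We do so through a scheme with time step $\delta<1/(10h)$, each step of which has finite range.

\subsection{The scheme and its local limit}

One step takes a prepared network $X$ to a random prepared network $\tilde X$. All choices below are independent.
\begin{enumerate}
\item Each grain with $s_i\le5$ is proposed for removal with probability $q_i=\theta_i([0,(6-s_i)\delta])\le5h\delta$, together with a uniform proper side. For other grains, $q_i=0$.
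\item Each active edge is proposed for switching a Poisson number of times, with mean $p=\alpha\delta N/n$ under (P) and $p=b\sum_iq_i/|\Act|$ under (R). By Lemma \ref{lem:switch}, $p\le C\delta$.
\item A proposal is carried out if no other proposal has its site within distance four of its own. These operations have disjoint patches.
\item The law of each remaining grain becomes $\theta_i^{y,y_+}$, where $y=(6-s_i)\delta$ and $s_i$ is its side number in $X$.
\end{enumerate}
Starting from the data in (I), we obtain a chain $\tilde X_0=X_0,\tilde X_1,\dots$. Every law in $\tilde X_j$ is of the form $\nu_k^{y,z}$, with $y,z\in\delta\mathbb Z$ and $z\le5j\delta$. We include the parameters $(k,y,z)$ of the grains in the $r$-neighborhoods, which still range over a countable set.

\begin{lemma}\label{lem:local}
Assume (I), and fix $\delta$ and $j$. As $n\to\infty$, the ratio $N/n$ for $\tilde X_j$ converges in probability to a positive constant. For every $r$, the empirical law of the $r$-neighborhoods of $\tilde X_j$ converges in probability to a deterministic probability law. The limits depend on the initial maps only through their local limit.
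\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being (I). A sum over grains $\sum_ig_i$ equals the sum of $g_i/s_i$ over corners. Thus $\sum_iq_i/N$ and $|\Act|/N\ge1/4$ are averages of bounded functions of neighborhoods, and $p$ converges in probability to a constant.

The endpoints of an edge of $\tilde X_{j+1}$ are at distance at most three in $\tilde X_j$. Suppose that all grains of $\tilde X_j$ with a corner within distance $3r+4$ of a vertex $v$ have at most $s$ sides. Then the survival of $v$ and its new $r$-neighborhood are determined by its old $R$-neighborhood and the proposals there, where $R=3r+s+C$. By the induction hypothesis, the limiting fraction of the other vertices tends to zero as $s\to\infty$.

Given $\tilde X_j$, the law of the outcome at such a vertex $v$ depends only on its $R$-neighborhood and, continuously, on $p$. The outcome is independent of those at all but a bounded number of other such vertices. The conditional means of the empirical frequencies therefore converge, and their conditional variances are $O(1/n)$. Letting $s\to\infty$ proves convergence, with no loss of mass. The limit of $N/n$ is positive because $q_i<1/2$.
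\end{proof}

\subsection{Error in one step}

\begin{lemma}\label{lem:step}
Let $X$ be a prepared network whose laws have the form $\nu_k^{y,z}$ with $z\le5T$. Let $X_\delta$ be the true process at time $\delta\le T$, and let $\tilde X$ be the result of one step of the scheme, both started from $X$. Then for $t\le T$,
\[
|\E\Psi_t(X_\delta)-\E\Psi_t(\tilde X)|\le Cn\delta(\delta+\omega(\delta))+C\sqrt n .
\]
\end{lemma}

\begin{proof}
We may assume that $X$ has $N\ge2$ grains. Let $\Act$ be its set of active edges, and put $Q=n\delta^2+\sqrt n$.

\emph{The coupling.} Draw independently the areas $a_i$, a uniform proper side for each grain with $s_i\le5$, a sequence $e_1,e_2,\dots$ of uniform elements of $\Act$, and a Poisson variable $\Pi$ of mean $p|\Act|$. The scheme proposes the grains with $a_i\le(6-s_i)\delta$, with the chosen sides, and the edges $e_1,\dots,e_\Pi$.

The true process uses the same areas. Let $J_u$ be its number of operations up to time $u$, so that $\E J_\delta\le Cn\delta$. Call a vertex \emph{disturbed} once it lies within distance two, in $X$, of the patch of an operation already performed. Call a grain disturbed if it has, in $X$, a corner at a disturbed vertex. At most $CJ_u$ vertices and grains are disturbed at time $u$, and undisturbed grains have not been affected.

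An undisturbed grain is removed across the side drawn above, and other removals use fresh choices. The $l$th switching is coupled to occur, with maximal probability, at $e_l$ with both endpoints undisturbed. The current set of active edges and $\Act$ have the same undisturbed elements, and each has at most $CJ_u$ others. So this coupling fails with probability at most $CJ_u/N$. Removals of undisturbed grains and successfully coupled switchings are called \emph{regular}.

\emph{Counting discrepancies.} An operation is \emph{common} if it is regular and is also carried out by the scheme. We claim that the expected number of all other operations, in either process, is at most $CQ$. Every regular removal is a proposal, so there are four sources.

First, irregular operations occur at mean rate at most $C(J_u+1)$. Their expected number is at most $C(n\delta^2+1)$.

Second, a proposed grain which is not removed regularly must be disturbed while still present. At that moment, by Lemma \ref{lem:hidden} and the hazard bound, the conditional probability that it was proposed is at most $5h\delta$. The expected number of such grains is at most $C\delta\,\E J_\delta\le Cn\delta^2$.

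Third, by independence, the scheme rejects at most $Cn\delta^2$ proposals on average.

Fourth, the number $F$ of true switchings may differ from $\Pi$. Under (P), the compensator of $F$ is $p|\Act|+O(\delta J_\delta)$, and the martingale part has variance at most $Cn$. Under (R), $F$ is within $C\sqrt n$ in $L^1$ of $b$ times the number of removals. By the first two estimates, the number of removals is within $CQ$ in $L^1$ of the number of proposed grains, which has mean $\sum_iq_i$ and variance at most $n$. In both cases $\E\bigl|F-p|\Act|\bigr|\le CQ$, and hence $\E|F-\Pi|\le CQ$. This proves the claim.

\emph{Comparing the outcomes.} Let $\Bad$ consist of the patches of the operations which are not common, the grains which these operations remove, and the grains with a corner in one of these patches in $X_\delta$ or $\tilde X$. Then $\E|\Bad|\le CQ$. The common operations have disjoint patches, and in both processes they act on records which are still those of $X$. Hence $X_\delta$ and $\tilde X$ agree outside $\Bad$, except for the laws of the areas.

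Consider a grain present in both, which was affected $J^i$ times in the true process. Its two laws are $\nu_k^{y,z}$ and $\nu_k^{y',z'}$, with $|y-y'|\le6\delta J^i$ and $|z-z'|\le6\delta J^i$. We have $f_k\le h$, and the conditioning events have probability at least $e^{-10hT}$. Since $\omega$ is subadditive, the two laws are within $CJ^i(\delta+\omega(\delta))$ in total variation. Finally $\sum_iJ^i\le4J_\delta$, and the two parts of Lemma \ref{lem:stab} give the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}

Fix $0<t\le T$ and let $\delta=t/K$ for a large integer $K$. By the Markov property, $\Psi_{u+\delta}(X)=\E_X\Psi_u(X_\delta)$. Lemma \ref{lem:step} therefore bounds each difference $\E\Psi_{t-(j+1)\delta}(\tilde X_{j+1})-\E\Psi_{t-j\delta}(\tilde X_j)$. Summing over $j<K$ gives
\[
\frac1n\bigl|\Psi_t(X_0)-\E\Psi_0(\tilde X_K)\bigr|\le C(\delta+\omega(\delta))+\frac{CK}{\sqrt n}.
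\]
Now $\Psi_0(\tilde X_K)=\sum_i\int\varphi(s_i,\cdot)\,d\theta_i$, so $\E\Psi_0(\tilde X_K)/n$ converges by Lemma \ref{lem:local}. Letting $n\to\infty$ and then $K\to\infty$, we see that $\Psi_t(X_0)/n$ converges, to a limit with the stated dependence. For $t=0$ this follows directly from (I).

Since $\varphi$ was any bounded measurable function, $\E\mu^n_k(t)$ converges setwise. By the Vitali--Hahn--Saks theorem the limit is a measure $\mu_k(t)$, and its density is at most $h$. Its distribution function is continuous, so the distribution functions converge uniformly. The mass bound $6/k$ makes the convergence uniform in $k$, and (\ref{equi}) makes it uniform in $t\le T$.\qed

\section{Proof of Theorem \ref{thm:closure}}\label{sec:closure}

We modify a large periodic honeycomb in two ways. Replacing a vertex by a triangle gives one side to each of its three grains. Contracting an edge and replacing the resulting vertex by a quadrilateral gives one side to each of the two grains at the ends of the edge.

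In the first map, we insert triangles at two opposite vertices of one hexagon, and insert two quadrilaterals far from it and from each other. In the second, we insert quadrilaterals at the two edges which leave a hexagon from opposite vertices, and insert two triangles far from it and from each other. Both maps have the same number $n_0$ of grains: two triangles, two quadrilaterals, eight heptagons, one octagon, and otherwise hexagons. Their $L\times L$ covers, with independent standard exponential areas, satisfy (I) and have $\mu(0)=\mu'(0)$.

Let $N^{(k)}$ be the number of $k$-sided grains, and let $G(X)$ be the mean rate of change of $N^{(8)}$ in the prepared network $X$. An unaffected grain with $s\le5$ keeps its exponential law and is removed at rate $6-s$. A single operation can change the contribution of a grain to $N^{(8)}$ only if that grain has at most $14$ sides. For such a grain, boundedly many operations are relevant, and they depend only on the records and removal rates near its boundary. Moreover, each operation changes $N$ and $|\Act|$ by $O(1)$. It follows that $|G(X_u)-G(X_0)|\le C(J_u+1)$, where $J_u$ is the number of operations up to time $u$. Since $\E J_u\le Cnu$,
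\begin{equation}\label{octagon}
\E N^{(8)}(t)=N^{(8)}(0)+t\,G(X_0)+O(nt^2+t).
\end{equation}

In both initial maps, the sides and end corners of each edge belong to four distinct grains. So all $3n$ edges are active, and the changes of $N^{(8)}$ under their switchings sum to $7N^{(7)}+9N^{(9)}-16N^{(8)}$. The total removal rates are also equal. Switchings therefore contribute equally to $G(X_0)$ in the two networks, up to $O(1)$ under (R).

The removals contribute differently. None of them can create an octagon. In the first network, an octagon borders two triangles. Each is removed at rate $3$ and then takes a side from it, so the octagon is lost at rate $6$. In the second network, it borders two quadrilaterals. Each is removed at rate $2$ and takes a side from it with probability $1/2$, so the octagon is lost at rate $2$. Dividing (\ref{octagon}) by $n$ and passing to the limit, we obtain
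\[
\mu_8'(t,[0,\infty))-\mu_8(t,[0,\infty))=\frac{4t}{n_0}+O(t^2),
\]
which is nonzero for all small $t>0$.\qed

\end{document}
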